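\documentclass{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{A Short Proof of the Harremo{\"e}s--Mat{\'u}{\v s} Limit Theorem\\
for Hypergeometric Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Harremo{\"e}s and Mat{\'u}{\v s} found the limit of the information
divergence between sampling without and with replacement from a growing urn,
when the number of colors is fixed, the sampling fraction converges, and the
proportion of each color stays away from zero. We prove their theorem by
writing the divergence as a sum of non-negative terms that converges term by
term to the series of the logarithm. Instead of the condition on the
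proportions, the proof needs only that the number of balls of each color tends
to infinity.
\end{abstract}

\section{Introduction}

An urn holds $N$ balls in $C\geq2$ colors, with $k_{c}\geq1$ balls of color
$c$. We draw $n$ balls, $1\leq n\leq N$, and count how often each color
occurs. The vector of counts is called $U_{n}$ if the balls are drawn without
replacement and $V_{n}$ if they are drawn with replacement. Write
$(x)_{j}=x(x-1)\cdots(x-j+1)$. For $s=(s_{1},\dots,s_{C})$ with sum $n$ we have
the multivariate hypergeometric and the multinomial probabilities
\begin{equation}
\Pr(U_{n}=s)=\binom{n}{s}\frac{\prod_{c}(k_{c})_{s_{c}}}{(N)_{n}},\qquad
\Pr(V_{n}=s)=\binom{n}{s}\frac{\prod_{c}k_{c}^{s_{c}}}{N^{n}},
\label{eq:prob}
\end{equation}
where $\binom{n}{s}$ is the multinomial coefficient. The information
divergence between them is
\[
D(U_{n}\Vert V_{n})=\sum_{s}\Pr(U_{n}=s)\ln\frac{\Pr(U_{n}=s)}{\Pr(V_{n}=s)}.
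\]

Stam \cite{Stam} showed that every urn satisfies
\[
D(U_{n}\Vert V_{n})\leq(C-1)\frac{n(n-1)}{2(N-1)(N-n+1)},
\]
and he gave a lower bound as well, but these bounds do not determine the limit
when a positive fraction of the urn is sampled. The limit is due to
Harremo{\"e}s and Mat{\'u}{\v s} \cite[Theorem 5.1]{HM}. If $C$ is fixed,
$N\to\infty$, $1-n/N\to r$, and $k_{c}/N\geq\epsilon>0$ for all $c$, then
\begin{equation}
D(U_{n}\Vert V_{n})\to(C-1)\frac{r-1-\ln r}{2}.\label{eq:limit}
\end{equation}
Their upper estimate uses the chain rule, a quartic bound on $x\ln x-x+1$, the
hypergeometric central moments of orders two, three and four, and an integral
approximation of a sum. Their lower estimate is a separate argument with
conditional mutual information. An earlier paper by Mat{\'u}{\v s}
\cite{Matus}, of which we have seen only the abstract, also treats bounds and
asymptotics for urns whose color proportions stabilize. Johnson, Gavalakis and
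Kontoyiannis \cite{JGK} proved a non-asymptotic bound that gives the upper
half of (\ref{eq:limit}) for $n\leq N/2$. It rests on inequalities for the
gamma and polygamma functions and on the second and third central moments.

In this paper we obtain (\ref{eq:limit}) from an exact formula. The right-hand
side of (\ref{eq:limit}) and the divergence can be written as
\[
\sum_{j\geq2}\frac{C-1}{2}\cdot\frac{(1-r)^{j}}{j}
\qquad\text{and}\qquad
\sum_{j\geq2}a_{j}\cdot\frac{q_{j}}{j},
\]
where $q_{j}$ is the probability that $j$ given balls are all drawn, and where
$a_{j}\in[0,C]$ does not depend on $n$. The second sum converges to the first
term by term, which settles the upper and the lower estimate together. The
proof uses one counting identity and a first order expansion of a finite
product. It needs no central moments, no Stirling formula, no normal
approximation and no tail estimate. It covers all $r\in[0,1]$, and it works
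whenever every $k_{c}$ tends to infinity, however slowly
(Theorem~\ref{thm:main}). The same formula gives an error bound for finite
urns (Theorem~\ref{thm:error}), which is not used in the proof of the limit.

The exact formula comes from taking expectations in Newton's forward difference
formula, and this device is not new. Adell, Lekuona and Yu
\cite[Section IV]{ALY} applied it to essentially our function $f_{k}$ in order
to study the divergence of a binomial distribution from a Poisson distribution.
Cheraghchi \cite{Cheraghchi} used it to get series for entropies, among them
the hypergeometric entropy. The closest work is \cite{JGK}, which contains the
decomposition (\ref{eq:split}) below and, in its Lemma~A.4, a Newton expansion
cut off at order three as an upper bound for rare colors. What we add is to
keep the whole expansion, for every color and for the urn itself, and to write
the coefficients in a form where their sign, size and limit can be read off.

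\section{A series for the information divergence}

Put $q_{j}=(n)_{j}/(N)_{j}$ for $j\leq N$ and $q_{j}=0$ for $j>N$. For
$j\leq N$ this is the probability that $j$ given balls all belong to the sample
drawn without replacement. For integers $j\geq2$ and $k\geq j$ let
\begin{equation}
w_{j}(k)=\int_{0}^{1}\prod_{i=1}^{j-1}\frac{k-i}{k-i+t}\,\mathrm{d}t,
\label{eq:w}
\end{equation}
and let $w_{j}(k)=0$ for $1\leq k<j$. The coefficients of the series are
\begin{equation}
a_{j}=\frac{1}{j-1}\sum_{c=1}^{C}k_{c}\bigl(w_{j}(N)-w_{j}(k_{c})\bigr).
\label{eq:a}
\end{equation}

\begin{lemma}\label{lem:series}
For $1\leq n\leq N$,
\[
D(U_{n}\Vert V_{n})=\sum_{j\geq2}\frac{a_{j}q_{j}}{j}.
\]
\end{lemma}

\begin{proof}
Let $f_{k}(s)=\ln\bigl(k^{s}/(k)_{s}\bigr)$ for $s=0,1,\dots,k$, and write
$U_{n}=(S_{1},\dots,S_{C})$. By (\ref{eq:prob}),
\begin{equation}
D(U_{n}\Vert V_{n})=f_{N}(n)-\sum_{c=1}^{C}E\bigl[f_{k_{c}}(S_{c})\bigr].
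\label{eq:split}
\end{equation}
Each of these $C+1$ terms has the form $E[f_{k}(S)]$, where $S$ counts the
sampled balls in a fixed set of $k$ balls. In the first term the set is the
whole urn. Counting the $j$-element subsets of the set that lie in the sample
gives $E\bigl[\binom{S}{j}\bigr]=\binom{k}{j}q_{j}$.

Let $\Delta f(s)=f(s+1)-f(s)$. Then $\Delta f_{k}(s)=\ln\frac{k}{k-s}$, so
$f_{k}(0)=\Delta f_{k}(0)=0$. For $2\leq j\leq k-s$ we have
\[
\Delta^{j}f_{k}(s)=(j-2)!\int_{0}^{1}\frac{\mathrm{d}t}{(k-s-1+t)_{j-1}}.
\]
Indeed, for $j=2$ both sides equal $\ln\frac{k-s}{k-s-1}$, and the induction
step is the identity $\frac{1}{(x-1)_{m}}-\frac{1}{(x)_{m}}=\frac{m}{(x)_{m+1}}$.
Newton's formula $f(s)=\sum_{j=0}^{s}\binom{s}{j}\Delta^{j}f(0)$, which is the
binomial expansion of $(1+\Delta)^{s}$, now gives
\[
E[f_{k}(S)]=\sum_{j=2}^{k}q_{j}\binom{k}{j}\Delta^{j}f_{k}(0)
=\sum_{j\geq2}q_{j}\,\frac{k\,w_{j}(k)}{j(j-1)}.
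\]
Insert this in (\ref{eq:split}) and use $N=\sum_{c}k_{c}$.
\end{proof}

\begin{lemma}\label{lem:coeff}
For all $j\geq2$ we have $0\leq a_{j}\leq C$. If $j$ and $C$ are fixed and
$\min_{c}k_{c}\to\infty$, then $a_{j}\to(C-1)/2$.
\end{lemma}

\begin{proof}
Each factor in (\ref{eq:w}) is positive and non-decreasing in $k$, so
$w_{j}(N)\geq w_{j}(k_{c})$ and $a_{j}\geq0$. Since $N=\sum_{c}k_{c}$, we can
rewrite (\ref{eq:a}) as
\begin{equation}
a_{j}=\sum_{c=1}^{C}\theta_{j}(k_{c})-\theta_{j}(N),\qquad\text{where}\quad
\theta_{j}(k)=\frac{k}{j-1}\bigl(1-w_{j}(k)\bigr).\label{eq:theta}
\end{equation}
As $t$ goes from $0$ to $1$, the product in (\ref{eq:w}) decreases from $1$ to
the telescoping product $\prod_{i=1}^{j-1}\frac{k-i}{k-i+1}=1-\frac{j-1}{k}$.
Hence $1-\frac{j-1}{k}\leq w_{j}(k)\leq1$, and this also holds for $k<j$. Thus
$0\leq\theta_{j}(k)\leq1$ and $a_{j}\leq C$.

For fixed $j$ and $k\to\infty$, each of the $j-1$ factors in (\ref{eq:w}) is
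$1-t/k+O(k^{-2})$, uniformly in $t\in[0,1]$. Their product is
$1-(j-1)t/k+O(k^{-2})$, so $\theta_{j}(k)\to\int_{0}^{1}t\,\mathrm{d}t=1/2$.
The limit of $a_{j}$ follows from (\ref{eq:theta}).
\end{proof}

\section{Asymptotic results}

We now consider a sequence of urns and sample sizes, and we leave the index of
the sequence out of the notation. The assumptions $N\to\infty$ and
$k_{c}/N\geq\epsilon$ of \cite{HM} imply $\min_{c}k_{c}\to\infty$, so the next
theorem contains Theorem~5.1 of that paper. (With only one color the divergence
is identically zero.)

\begin{theorem}\label{thm:main}
Let the number of colors $C\geq2$ be fixed and let $1\leq n\leq N$. If
$\min_{c}k_{c}\to\infty$ and $1-n/N\to r\in[0,1]$, then
\[
D(U_{n}\Vert V_{n})\to(C-1)\frac{r-1-\ln r}{2},
\]
where the limit is $+\infty$ for $r=0$.
\end{theorem}

\begin{proof}
Fix $j$. Once $N\geq j$ we have $q_{j}=\prod_{i=0}^{j-1}\frac{n-i}{N-i}$, which
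tends to $(1-r)^{j}$. By Lemma~\ref{lem:coeff}, the terms of the series in
Lemma~\ref{lem:series} are non-negative and converge to the terms of
\[
\frac{C-1}{2}\sum_{j\geq2}\frac{(1-r)^{j}}{j}=(C-1)\frac{r-1-\ln r}{2}.
\]
If $r>0$, then eventually $a_{j}q_{j}\leq C(n/N)^{j}\leq C(1-r/2)^{j}$ for all
$j$, and dominated convergence applies. If $r=0$, then the limiting series
diverges, and Fatou's lemma gives $D(U_{n}\Vert V_{n})\to\infty$.
\end{proof}

\begin{remark}
The argument also shows what rare colors do. Suppose that $C$ is fixed,
$N\to\infty$, $1-n/N\to r>0$ and $k_{c}\to\kappa_{c}\in\{1,2,\dots,\infty\}$.
With $\theta_{j}(\infty)=1/2$, the same proof gives
\[
D(U_{n}\Vert V_{n})\to\sum_{j\geq2}\frac{(1-r)^{j}}{j}
\left(\sum_{c=1}^{C}\theta_{j}(\kappa_{c})-\frac{1}{2}\right).
\]
For one white ball and $N-1$ black balls the bracket is
$\theta_{j}(1)=1/(j-1)$, and the limit is $1-r+r\ln r$, in agreement with the
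direct calculation in \cite[Eq.~(13)]{JGK}. So the assumption
$\min_{c}k_{c}\to\infty$ cannot be omitted from Theorem~\ref{thm:main}.
\end{remark}

A closer look at the product in (\ref{eq:w}) makes the convergence
quantitative. The proof is in Appendix~\ref{app:error}.

\begin{theorem}\label{thm:error}
For every urn with $C\geq2$ colors, all of them present, and for
$1\leq n\leq N$,
\[
\left|D(U_{n}\Vert V_{n})-\frac{C-1}{2N}\sum_{m=1}^{n-1}\frac{m}{N-m}\right|
\leq\frac{n(n-1)}{2N(N-n+1)}\sum_{c=1}^{C}\frac{1}{k_{c}}.
\]
\end{theorem}

Under the assumptions of \cite{HM} with $r>0$, the right-hand side is $O(1/N)$.
Under the assumptions of Theorem~\ref{thm:main} with $r=1$ and $n\geq2$, the
bound shows that the ratio of $D(U_{n}\Vert V_{n})$ to $(C-1)n(n-1)/(4N^{2})$
tends to $1$.

\appendix

\section{Proof of Theorem \ref{thm:error}}\label{app:error}

We first estimate $\theta_{j}(k)$. Put $x=(j-1)/k$, so that
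$\theta_{j}(k)=(1-w_{j}(k))/x$. Suppose that $k\geq j$, and let $P(t)$ be the
product in (\ref{eq:w}). Its logarithm is convex, so $P$ is convex. We have
$P(0)=1$, $P(1)=1-x$ and
\[
-P'(1)=(1-x)\sum_{i=1}^{j-1}\frac{1}{k-i+1}\geq(1-x)x.
\]
On $[0,1]$ the graph of $P$ lies above its tangent at $t=1$ and below its
chord. Integration gives $(1-x)(1+x/2)\leq w_{j}(k)\leq1-x/2$, that is,
\begin{equation}
0\leq\theta_{j}(k)-\frac{1}{2}\leq\frac{j-1}{2k}\qquad(k\geq j).
\label{eq:large}
\end{equation}
If $k<j$, then $x\geq1$ and $\theta_{j}(k)=1/x$, which lies between $1-x/4$ and
$1$. So for all $k\geq1$,
\begin{equation}
-\frac{j-1}{4k}\leq\theta_{j}(k)-\frac{1}{2}\leq\frac{j-1}{2k}.
\label{eq:all}
\end{equation}
Let $\sigma=\sum_{c}1/k_{c}$, and note that $1/N\leq\sigma/2$ because $C\geq2$.
For $2\leq j\leq n$ we apply (\ref{eq:all}) to each $k_{c}$ and
(\ref{eq:large}) to $N$. By (\ref{eq:theta}) this gives
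$|a_{j}-\frac{C-1}{2}|\leq(j-1)\sigma/2$. Since $q_{j}=0$ for $j>n$,
Lemma~\ref{lem:series} yields
\begin{equation}
\left|D(U_{n}\Vert V_{n})-\frac{C-1}{2}\sum_{j=2}^{n}\frac{q_{j}}{j}\right|
\leq\frac{\sigma}{2}\sum_{j=2}^{n}q_{j}.\label{eq:error}
\end{equation}

It remains to evaluate the two sums. For $2\leq j\leq n$ we have
$(N-j)q_{j+1}=(n-j)q_{j}$, and hence
$(N-n+1)q_{j}=(N-j+1)q_{j}-(N-j)q_{j+1}$. This telescopes to
\[
\sum_{j=2}^{n}q_{j}=\frac{n(n-1)}{N(N-n+1)}.
\]
Next, $(n)_{j}-(n-1)_{j}=j\,(n)_{j}/n$. When the sample size goes from $n-1$ to
$n$, the sum $\sum_{j\geq2}q_{j}/j$ therefore increases by
$\frac{1}{n}\sum_{j=2}^{n}q_{j}=\frac{n-1}{N(N-n+1)}$. The sum vanishes for
$n=1$, so
\[
\sum_{j=2}^{n}\frac{q_{j}}{j}=\frac{1}{N}\sum_{m=1}^{n-1}\frac{m}{N-m}.
\]
Substituting both sums in (\ref{eq:error}) proves the theorem. \qed

\begin{thebibliography}{9}

\bibitem{Stam}
Stam, A.~J.,
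\newblock Distance between sampling with and without replacement,
\newblock Statistica Neerlandica {\bf 32} (1978) 81--91.

\bibitem{HM}
Harremo{\"e}s, P. and Mat{\'u}{\v s}, F.,
\newblock Bounds on the information divergence for hypergeometric
distributions,
\newblock Kybernetika {\bf 56} (2020) 1111--1132.
\newblock Our references are to the version arXiv:2002.03002.

\bibitem{Matus}
Mat{\'u}{\v s}, F.,
\newblock Urns and entropies revisited,
\newblock in {\em 2017 IEEE International Symposium on Information Theory
(ISIT)}, pages 1451--1454, 2017.

\bibitem{JGK}
Johnson, O., Gavalakis, L., and Kontoyiannis, I.,
\newblock Relative entropy bounds for sampling with and without replacement,
\newblock arXiv:2404.06632, 2024.

\bibitem{ALY}
Adell, J.~A., Lekuona, A., and Yu, Y.,
\newblock Sharp bounds on the entropy of the Poisson law and related
quantities,
\newblock IEEE Trans. Inform. Theory {\bf 56} (2010) 2299--2306;
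arXiv:1001.2897.

\bibitem{Cheraghchi}
Cheraghchi, M.,
\newblock Expressions for the entropy of binomial-type distributions,
\newblock arXiv:1708.06394, 2017.

\end{thebibliography}

\end{document}
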